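# PONTRYAGIN'S PRINCIPLE FOR NONREGULAR MIXED CONSTRAINTS: COMPLEMENTARITY, AND THE LIMITS OF FIRST-ORDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under mixed control-state constraints, Pontryagin's minimum condition can fail at feasible control values that are not limits of strictly feasible ones. We consider problems with $C^1$ data and mixed inequality constraints, and assume no qualification condition. We prove that the minimum condition can be imposed on any compact set of such values, at every time, with a singular multiplier that is complementary to it. Away from the limit values of the optimal control, this multiplier acts only through controls at which the Hamiltonian does not exceed its optimal level. Complementarity rules out some trajectories that satisfy all the corresponding principles without it. For $C^2$ data and bounded critical directions with a bounded envelope term, second-order necessary conditions hold with complementary multipliers. Finally, we show that the strongest first-order necessary condition contains the extension problem for maps into spheres. It is therefore undecidable, already with a scalar control and three endpoint equality constraints.

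**Key words.** optimal control, nonregular mixed constraints, Pontryagin multipliers, complementarity, second-order necessary conditions, undecidability

**AMS subject classifications.** 49K15, 90C33, 55S36

## 1. Introduction

In an optimal control problem with mixed constraints $c(t,u,y)\le0$, one expects the optimal control to minimize the Hamiltonian over the set $A(t)=\{u:c(t,u,\bar y_t)\le0\}$. This is true when the constraints are regular at every feasible point [9, 10]. When regularity is assumed only along the optimal control, the inequality is obtained on the closure of the regular values [4, 17]. Bonnans, Dupuis, and Pfeiffer [7] prove it on the closure $U(t)$ of the strictly feasible values. They show that second-order necessary conditions hold with multipliers that satisfy it, and say that such conditions are in *Pontryagin form*; see also [3]. They also give an example in which the inequality fails on $A(t)\setminus U(t)$ [7, Appendix C]. A value in this set may be available only while the state stays in a closed region. It thus carries a hidden state constraint, which binds only if the value is used.

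The theory of nonregular mixed constraints is due to Dubovitskii and Milyutin; see [19], which we know through the accounts [11, 13]. For weak minima, the costate equation acquires a measure carried by the irregular limit values of the optimal control. For strong minima, one inserts short arcs with other control values and imposes the constraints on them. Each irregular value admitted in the minimum condition may then carry a measure of its own. A stronger minimum condition is paid for by a weaker costate equation, and the outcome is a family of principles. Recent work concerns weak minima [6, 13], constraints linear in the control [2], and degeneracy of the multipliers [5].

We address two questions. The first is how much of this price has to be paid. Theorem 3.1 shows that a competing control need carry no measure where it is strictly worse than the optimal one for the Hamiltonian. In particular, suppose that the optimal control has no irregular limit value and that the sets $A(t)\setminus U(t)$ are uniformly bounded. Then the classical principle holds on the whole of $A(t)$, unless an irregular control minimizes the Hamiltonian at some time (Corollary 3.2). This complementarity does not follow from the family of principles without it (Example B.2), and we have not found it in the literature. Theorem 4.2 gives second-order conditions with complementary multipliers. It needs no inward condition, no linear independence, and no assumption on the order or the contact sets of the state constraints.

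The second question is whether some further multiplier rule could exhaust the information contained in the first derivatives of the data. Theorem 5.2 and Corollary 5.3 show that no decidable rule can. Every obstruction to extending a simplicial map into a sphere occurs as a first-order obstruction to optimality. Both this result and Example B.2 involve equality constraints that are not qualified, as in the degenerate case of [7, Corollary 3.12].

Our proof starts from the change of time of Dubovitskii and Milyutin [12, 14]. We regard the resulting problem as one with vanishing constraints [1], since the constraint on an inserted arc is needed only if the arc has positive length. We allow negative lengths, interpolate between finitely many linearized variations, and use Brouwer's theorem to find a true trajectory among them. Harder [16] used a related Poincaré–Miranda argument to combine multipliers in finite-dimensional complementarity problems. Here it is applied to variations, which also covers unqualified equality constraints. The envelope term at second order is of the type introduced by Kawasaki [18]; see also [20]. The link between stable zeros and extension problems is classical, and was used to prove undecidability by Franek and Krčál [15].

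Section 2 contains the setting. The first- and second-order conditions are stated and proved in sections 3 and 4, and section 5 treats the limits of first-order conditions. The fixed-point argument is in Appendix A, and examples are in Appendix B.

*Notation.* Time is written as a subscript, multipliers are row vectors, and vector inequalities hold componentwise. We write $\mathbf 1$ for a vector or function with all components equal to $1$. For a nonnegative vector or vector measure $\eta$, $|\eta|$ is the sum of its components.

## 2. Setting

### 2.1. The optimal control problem

Problem $(P)$ is to minimize $\phi(y_0,y_T)$ over $u\in L^\infty(0,T;\mathbb R^m)$ and $y\in W^{1,\infty}(0,T;\mathbb R^n)$, subject to
$$\dot y_t=f(t,u_t,y_t),\qquad c(t,u_t,y_t)\le0\qquad\text{for a.a. }t,$$
$$\Phi^E(y_0,y_T)=0,\qquad\Phi^I(y_0,y_T)\le0.$$
The mapping $c$ has $n_c$ components, and $\Phi^E$ has $n_E$. We fix a set $J$ of indices such that $c_i$ does not depend on $u$ for $i\notin J$. These last components are the pure state constraints.

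*Assumption 1.* The mappings $f$ and $c$ are $C^1$ on $\mathbb R\times\mathbb R^m\times\mathbb R^n$, and $\phi,\Phi^E,\Phi^I$ are $C^1$.

A feasible trajectory $(\bar u,\bar y)$ is a *Pontryagin minimum* if, for each $R>\|\bar u\|_\infty$, there is $\varepsilon>0$ such that it minimizes the cost among feasible trajectories with $\|u\|_\infty\le R$ and $\|u-\bar u\|_1+\|y-\bar y\|_\infty\le\varepsilon$.

### 2.2. Definitions

Fix a feasible trajectory $(\bar u,\bar y)$. We treat time as a state variable and set
$$x=(t,y),\qquad F(u,x)=(1,f(t,u,y)),\qquad c(u,x)=c(t,u,y).$$
The argument $[t,u]$ means evaluation at the control $u$ and the state $\bar x_t=(t,\bar y_t)$. The symbol $D$ applied to $F$ or $c$ is the derivative in $(u,x)$. With the Hamiltonian $H[p]=pf$ and an extended costate $q=(-h,p)$, we have
$$qF[t,u]=H[p](t,u,\bar y_t)-h.$$
For $\Psi=(\Psi^E,\Psi^I)$, put $\Phi[\beta,\Psi]=\beta\phi+\Psi^E\Phi^E+\Psi^I\Phi^I$. Endpoint functions without arguments are evaluated at $(\bar y_0,\bar y_T)$. Define
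$$A(t)=\{u:c[t,u]\le0\},\qquad V(t)=\{u:c_i[t,u]<0\text{ for all }i\in J\},\qquad U(t)=\operatorname{cl}V(t).$$

A point $(t,u)$ of the graph of $A$ is *irregular* if there is a vector $\omega$ such that
$$\omega\ge0,\qquad\omega\ne0,\qquad\omega c[t,u]=0,\qquad\omega D_uc[t,u]=0.\tag{2.1}$$
The irregular points form a closed set. By Gordan's alternative, it contains the *exceptional set*
$$E=\{(t,u):u\in A(t)\setminus U(t)\}.$$

The *closure in measure* of $\bar u$ [13] is the support $\Gamma$ of the image of Lebesgue measure under $t\mapsto(t,\bar u_t)$. It is a compact subset of the graph of $A$, and it projects onto $[0,T]$.

From now on, $K$ is a compact subset of the graph of $A$, possibly empty, with sections $K(t)$. Since we shall describe the costate during its jumps, we parametrize it by a variable $s\in[0,1]$. Consider tuples $\lambda=(\beta,\Psi,\nu,\eta,\tau,Q)$ in which

- $\tau:[0,1]\to[0,T]$ is Lipschitz, nondecreasing, and onto;
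- $Q:[0,1]\to\mathbb R^{(1+n)*}$ is Lipschitz, and $P$ denotes its last $n$ components;
- $\nu\in L^1(0,T;\mathbb R_+^{n_c*})$;
- $\eta$ is a finite $\mathbb R_+^{n_c*}$-valued measure on $[0,1]\times\mathbb R^m$ that charges no set $\{s\}\times\mathbb R^m$, and $(\tau_s,u)\in\Gamma\cup K$ on its support.

For all but countably many $t$, the fiber $\tau^{-1}(t)$ is a single point $s_t$. We write $q_t=Q_{s_t}=(-h_t,p_t)$.

**Definition 2.1.** (i) The tuple $\lambda$ is a *Lagrange multiplier* relative to $K$ if $(\beta,\Psi,\nu,\eta)\ne0$ and the following hold, for a.a. $t$ and all $s$:
$$\beta\ge0,\quad\Psi^I\ge0,\quad\Psi^I\Phi^I=0,\quad\nu_tc[t,\bar u_t]=0,\quad\int d\eta\,c[\tau_s,u]=0,\tag{2.2}$$
$$Q_s=Q_0-\int_0^{\tau_s}(q_tD_xF+\nu_tD_xc)[t,\bar u_t]\,dt-\int_{[0,s]\times\mathbb R^m}d\eta(s',u)\,D_xc[\tau_{s'},u],\tag{2.3}$$
$$-P_0=D_{y_0}\Phi[\beta,\Psi],\qquad P_1=D_{y_T}\Phi[\beta,\Psi],\tag{2.4}$$
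$$q_tF[t,\bar u_t]=0,\qquad(q_tD_uF+\nu_tD_uc)[t,\bar u_t]=0,\qquad d\eta\,D_uc[\tau_s,u]=0.\tag{2.5}$$
The last relation is an equality of measures.

(ii) It is a *Pontryagin multiplier* if, moreover, $s_t\in\tau^{-1}(t)$ can be chosen for every $t$ so that
$$q_tF[t,u]\ge0\qquad\text{for all }t\in[0,T]\text{ and all }u\in U(t)\cup K(t).\tag{2.6}$$

(iii) A Pontryagin multiplier is *complementary* if
$$Q_sF[\tau_s,u]\le0\qquad\text{for all }(s,u)\in\operatorname{supp}\eta\text{ with }(\tau_s,u)\notin\Gamma.\tag{2.7}$$

*Remark 2.2.*

1. In the variable $t$, (2.3) is a costate equation for a function $q$ of bounded variation. At a jump, $Q$ describes a path from the left limit to the right limit through $q_t$.
2. By (2.2) and (2.5), the density $d\eta/d|\eta|$ satisfies (2.1) almost everywhere. Hence $(\tau_s,u)$ is irregular for every $(s,u)\in\operatorname{supp}\eta$.
3. If $\eta$ does not charge the fiber over $t$, then $Q$ is constant on that fiber, and (2.6) turns (2.7) into an equality there. Apart from countably many times, $\eta$ is therefore carried by $\Gamma$ and by irregular minimizers of the Hamiltonian.

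## 3. First-order conditions with complementarity

### 3.1. Statement

**Theorem 3.1.** *Let Assumption 1 hold and let $(\bar u,\bar y)$ be a Pontryagin minimum. For every compact subset $K$ of the graph of $A$, there exists a complementary Pontryagin multiplier relative to $K$.*

If $E$ is bounded, we may take $K=\operatorname{cl}E$. Then (2.6) holds on the whole of $A(t)$, for every $t$.

**Corollary 3.2.** *Let $\lambda$ be a complementary Pontryagin multiplier, and suppose that $\operatorname{supp}\eta$ has a point over the time $t$. Then there is an irregular point $(t,u)$ that either belongs to $\Gamma$, or belongs to $K$ and minimizes $H[p_t](t,\cdot,\bar y_t)$ over $U(t)\cup K(t)$. If no such point exists at any time, then $\eta=0$ and the costate is absolutely continuous.*

*Proof.* Among the points $(s,u)\in\operatorname{supp}\eta$ with $\tau_s=t$, take one with $s$ closest to $s_t$. The point $(t,u)$ is irregular by Remark 2.2. The measure $\eta$ has no mass between $s$ and $s_t$, so $Q_s=q_t$ by (2.3). If $(t,u)\notin\Gamma$, then (2.6) and (2.7) give $q_tF[t,u]=0$. ∎

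*Remark 3.3.*

1. Take $K=\emptyset$ and assume the inward condition of [7]: for some bounded $\bar v$ and some $\delta>0$, we have $c_i+D_uc_i\,\bar v\le-\delta$ along the trajectory for all $i\in J$. By passing to the limit, the same inequality holds at each point of $\Gamma$ for some vector $\bar v$. Then (2.2) and (2.5) give $\eta_i=0$ and $\nu_i\in L^\infty$ for $i\in J$. This recovers [7, Theorem 3.1] for data that are $C^1$ in time. Measurable dependence on time, which [7] allows, is not covered here.
2. Like any rule of Fritz John type, the theorem may hold with uninformative multipliers. Suppose, however, that some continuous $\pi:[0,T]\to\mathbb R^{1+n}$ satisfies $\omega D_xc[t,u]\pi_t<0$ for all $(t,u)\in\Gamma\cup K$ and all $\omega$ as in (2.1). Then $(\beta,\Psi,Q)\ne0$. Indeed, if $Q=0$, integrating $\pi\circ\tau$ against $dQ$ and using (2.2)–(2.5) gives $\nu=0$ and $\eta=0$.

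### 3.2. Needles with vanishing constraints

In this subsection and the next, the assumptions of Theorem 3.1 hold.

*Formulation.* Fix *needles* $(t_j,u_j)$, $1\le j\le N$, with $t_1\le\dots\le t_N$ and $u_j\in V(t_j)\cup K(t_j)$. Repetitions are allowed. We insert an interval of length one for each needle:
$$T'=T+N,\qquad I_j=(t_j+j-1,\ t_j+j),\qquad I_0=[0,T']\setminus\bigcup_{j\ge1}\operatorname{cl}I_j.$$
Let $\theta_r$ be the measure of $I_0\cap[0,r]$. Then $\theta=t_j$ on $I_j$, and $\theta$ identifies $I_0$ with $[0,T]$ up to finitely many points. Put $\tilde u=\bar u\circ\theta$ on $I_0$.

The optimization variable is
$$\xi=\big(\delta y,\delta u,\varrho,(\delta u_j,\alpha_j)_{j\le N}\big)\in\mathbb R^n\times L^\infty(I_0;\mathbb R^m)\times L^\infty(I_0)\times(\mathbb R^m\times\mathbb R)^N.$$
For small $\xi$, let $x^\xi=(t^\xi,y^\xi)$ start from $(0,\bar y_0+\delta y)$ and solve
$$x'=(1+\varrho)F(\tilde u+\delta u,x)\ \text{ on }I_0,\qquad x'=\alpha_jF(u_j+\delta u_j,x)\ \text{ on }I_j.\tag{3.1}$$
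The widths $\alpha_j$ may be negative. The mapping $\xi\mapsto x^\xi$ is $C^1$ for the uniform norm, and is $C^2$ if $f$ is. Its value at $\xi=0$ is $\bar x\circ\theta$.

Choose $M>\max_{i,j}|(D_xc_i\,F)[t_j,u_j]|$ and define
$$\mathcal E(\xi)=\big(t^\xi_{T'}-T,\ \Phi^E(y^\xi_0,y^\xi_{T'})\big),$$
$$\mathcal I(\xi)=\big(\phi(y_0^\xi,y^\xi_{T'})-\phi(\bar y_0,\bar y_T),\ \Phi^I(y_0^\xi,y^\xi_{T'}),\ c(\tilde u+\delta u,x^\xi)|_{I_0}\big),$$
$$G_j(\xi)=\int_{I_j}c(u_j+\delta u_j,x_r^\xi)\,dr+M\alpha_j\mathbf 1.$$
We write $\mathcal I\ll0$ if $\mathcal I\le-\delta\mathbf 1$ for some $\delta>0$.

**Lemma 3.4.** *No $\xi$ close enough to $0$ satisfies*
$$\mathcal E(\xi)=0,\qquad\mathcal I(\xi)\ll0,\qquad\alpha_j\ge0\ \text{ and }\ \alpha_jG_j(\xi)\le0\ \text{ for all }j.\tag{3.2}$$

*Proof.* Let $\xi$ be a small solution. If $\alpha_j=0$, then $x^\xi$ is constant on $I_j$, and we delete this interval. If $\alpha_j>0$, each function $c_i(u_j+\delta u_j,x^\xi_r)$ has slope at most $M\alpha_j$ in absolute value on $I_j$. It is therefore bounded above by $G_{j,i}(\xi)\le0$.

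After these deletions, $t^\xi$ is a bi-Lipschitz change of variable onto $[0,T]$. It produces a feasible trajectory $(u,y)$ of $(P)$ with a smaller cost.

As $\xi\to0$, the control $u$ stays bounded and $y\to\bar y$ uniformly. Moreover,
$$\|u-\bar u\|_1\le\int_{I_0}|\bar u(\theta_r)-\bar u(t^\xi_r)|(1+\varrho_r)\,dr+O(\|\xi\|).$$
The integral tends to $0$, as one sees by approximating $\bar u$ in $L^1$ by continuous functions. This contradicts Pontryagin minimality. ∎

*Optimality conditions.* For a function $q$ of bounded variation on $[0,T']$, the values $q_{0-}$ and $q_{T'+}$ include the atoms of $dq$ at the endpoints.

**Lemma 3.5.** *There exist $\beta$, $\Psi$, a nonnegative vector measure $\mu$ on $[0,T']\times\mathbb R^m$, and a function $q=(-h,p)$ of bounded variation on $[0,T']$, with the following properties.*

(a) *The pair $(\beta,\Psi)$ satisfies its conditions in (2.2), $\int d\mu\,c[\theta_r,u]=0$, and $\beta+|\Psi|+\int d|\mu|=1$.*

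(b) *We have $-p_{0-}=D_{y_0}\Phi[\beta,\Psi]$, $p_{T'+}=D_{y_T}\Phi[\beta,\Psi]$, and*
$$-dq_r=1_{I_0}\,q_rD_xF[\theta_r,\tilde u_r]\,dr+\int_{u\in\mathbb R^m}d\mu(r,u)\,D_xc[\theta_r,u].$$

(c) *We have $q_rF[\theta_r,\tilde u_r]=0$ a.e. on $I_0$ and, for every continuous $\mathbb R^m$-valued $\varphi$,*
$$\int_{I_0}q_rD_uF[\theta_r,\tilde u_r]\,\varphi(r,\tilde u_r)\,dr+\int d\mu\,D_uc[\theta_r,u]\,\varphi(r,u)=0.$$

(d) *On each $I_j$, $j\ge1$, the marginal of $\mu$ has no atom, and $q_rF[t_j,u_j]\ge-2M|\mu|(I_j\times\mathbb R^m)$.*

(e) *For $|\mu|$-a.a. $(r,u)$, either $(\theta_r,u)\in\Gamma$, or there is $j\ge1$ with $r\in I_j$, $u=u_j\in K(t_j)$, and $q_rF[t_j,u_j]\le0$.*

(f) *The function $q$ is bounded independently of the needles.*

*Proof.* By Lemma 3.4, we may apply Lemma A.1 with $d=0$ and $e=0$. It gives multipliers $\ell=(\beta,\Psi^I,\ell_c)$ for $\mathcal I$, $(\Psi^0,\Psi^E)$ for $\mathcal E$, and $\eta_j,\gamma_j\ge0$ with $\gamma_j\eta_j=0$. Here $\ell_c$ is a positive functional on $L^\infty(I_0;\mathbb R^{n_c})$. If $u_j\in V(t_j)$, then $\eta_{j,i}=0$ for $i\in J$.

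Choose $u_j'$ with $(t_j,u'_j)\in\Gamma$. Put $u_{j,i}=u_j$ for $i\in J$, and $u_{j,i}=u_j'$ for $i\notin J$. This substitution changes neither $c_i$ nor its derivatives. Define $\mu$ on continuous $\mathbb R^{n_c}$-valued functions by
$$\int d\mu\,\varphi=\ell_c\big(\varphi(\cdot,\tilde u)\big)+\sum_{j,i}\eta_{j,i}\int_{I_j}\varphi_i(r,u_{j,i})\,dr.\tag{3.3}$$
The first term is a measure carried by $\{(r,u):r\in\operatorname{cl}I_0,\ (\theta_r,u)\in\Gamma\}$. Let $q$ solve the equation in (b) with $q_{T'+}=(\Psi^0,D_{y_T}\Phi[\beta,\Psi])$.

To the Lagrangian $\mathcal L$ of Lemma A.1, add the integral of $q$ against the difference of the two sides of (3.1), which is zero, and integrate by parts. By the choice of $q$, the variation of the state cancels except at $r=0$. Thus
$$\begin{aligned}D\mathcal L(0)\xi={}&\big(p_{0-}+D_{y_0}\Phi[\beta,\Psi]\big)\delta y+\int_{I_0}q\,(D_uF\,\delta u+\varrho F)\,dr+\ell_c(D_uc\,\delta u)\\&+\sum_j\eta_jD_uc[t_j,u_j]\,\delta u_j+\sum_j\alpha_j\Big(\int_{I_j}q_rF[t_j,u_j]\,dr+M|\eta_j|\Big).\end{aligned}$$
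This expression equals $\sum_j\gamma_j\alpha_j$. The variation $\delta y$ gives the initial condition in (b). The variations $\varrho$, $\delta u_j$, and $\delta u=\varphi(\cdot,\tilde u)$ give (c).

The variation $\alpha_j$ shows that $q_rF[t_j,u_j]$ has mean $\gamma_j-M|\eta_j|$ on $I_j$. By (b), this function is affine on $I_j$, with slope at most $M|\eta_j|$ in absolute value. Hence
$$\gamma_j-2M|\eta_j|\le q_rF[t_j,u_j]\le\gamma_j\qquad\text{on }I_j.$$
The first inequality gives (d). The second gives (e), because $\gamma_j=0$ whenever $\eta_j\ne0$.

Suppose that $(\beta,\Psi,\mu)=0$. Then $\ell_c=0$ by positivity, all the $\eta_j$ vanish, and $q=(\Psi^0,0)$. By (c), $\Psi^0=0$, and then all the $\gamma_j$ vanish. This contradicts Lemma A.1, so we may normalize to get (a).

Finally, $D_xc$ is bounded on $\Gamma\cup K$ and $I_0$ has measure $T$. Gronwall's lemma therefore bounds $p$, and then (b) bounds the variation of $h$. Since $h=pf$ a.e. on $I_0$, (f) follows. ∎

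### 3.3. Proof of Theorem 3.1

*Step 1: choice of the needles.* Consider all finite tuples $(t,u^1,\dots,u^l)$ with $u^i\in V(t)\cup K(t)$. Choose a sequence of tuples that contains, for each $l$, a dense subset of the tuples of length $l$. If there are no tuples, we use no needles.

At stage $k$, take the first $k$ tuples, ordered by time. For each of them, insert $L$ consecutive copies of the list $(t,u^1),\dots,(t,u^l)$. Apply Lemma 3.5, with $M$ chosen independently of $L$.

Each copy occupies an open interval disjoint from $I_0$. For a given tuple, one of these $L$ intervals has $|\mu|$-mass at most $1/L$. By (b), the oscillation of $q$ on it is $O(1/L)$. Together with (d), this shows that for $L$ large enough, each of the $k$ tuples admits a point $r$ in one of its inserted intervals such that
$$\theta_r=t,\qquad q_rF[t,u^i]\ge-1/k\quad\text{for }i=1,\dots,l.\tag{3.4}$$

*Step 2: reparametrization.* Let $\varsigma$ be the sum of $dr/T'$, $d\theta$, and the marginal of $|\mu|$ on $[0,T']$. Its mass $S$ is at most $T+2$. The mapping
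$$\Sigma(r,a)=S^{-1}\big(\varsigma([0,r))+a\,\varsigma(\{r\})\big),\qquad a\in[0,1],$$
sends $\varsigma\otimes da$ to $S\,ds$ on $[0,1]$. Define $\tau^k$ by $\tau^k(\Sigma(r,a))=\theta_r$. Let $\mu^k$ be the image of $\mu\otimes da$ under $(r,u,a)\mapsto(\Sigma(r,a),u)$. Both $d\tau^k$ and the marginal of $|\mu^k|$ are bounded by $(T+2)\,ds$.

Denote by $q^k_t$ the restriction of $q$ to $I_0$, viewed as a function of $t$, and put
$$Q^k_s=q_{0-}-\int_0^{\tau^k_s}q^k_tD_xF[t,\bar u_t]\,dt-\int_{[0,s]\times\mathbb R^m}d\mu^k\,D_xc[\tau^k_{s'},u].\tag{3.5}$$
Then $Q^k_0=q_{0-}$, $Q^k_1=q_{T'+}$, and $Q^k_{\Sigma(r,a)}=q_r$ whenever $r$ is not an atom of $\varsigma$. In particular $q_t^k=Q^k(s^k_t)$ for a.a. $t$, where $s^k$ is the inverse of $\tau^k$. By (f), the functions $Q^k$ are uniformly bounded and uniformly Lipschitz.

The second identity in (c) is an equality of measures, so it extends to bounded Borel test functions. Consequently, for every continuous $\varphi$,
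$$\int_0^Tq^k_tD_uF[t,\bar u_t]\,\varphi(s^k_t,\bar u_t)\,dt+\int d\mu^k\,D_uc[\tau^k_s,u]\,\varphi(s,u)=0.\tag{3.6}$$
By (d), (e), and continuity, each $(s,u)\in\operatorname{supp}\mu^k$ satisfies
$$(\tau^k_s,u)\in\Gamma,\qquad\text{or}\qquad(\tau^k_s,u)\in K\ \text{ and }\ Q^k_sF[\tau^k_s,u]\le0.\tag{3.7}$$

*Step 3: passage to the limit.* Along a subsequence, $(\beta^k,\Psi^k)$ converges, $(\tau^k,Q^k)\to(\tau,Q)$ uniformly, and $\mu^k$ converges weakly-$*$ to a measure that we call $\mu$ from now on. The supports lie in a fixed compact set, so (a) is preserved, including the normalization.

If $\tau^{-1}(t)$ is a single point $s_t$, then $s^k_t\to s_t$. Hence $q^k\to q$ almost everywhere and boundedly. The marginal of $\mu$ has no atoms. It follows that (2.4), (3.5), (3.6), and the identity $q_tF[t,\bar u_t]=0$ pass to the limit. So does (3.7), since each point of $\operatorname{supp}\mu$ is a limit of points of $\operatorname{supp}\mu^k$.

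By (3.4), each tuple of our sequence admits some $s$ with
$$\tau_s=t,\qquad Q_sF[t,u^i]\ge0\quad\text{for all }i.$$
By density and the compactness of $[0,1]$, the same is true of every tuple. For fixed $t$, the compact sets $\{s\in\tau^{-1}(t):Q_sF[t,u]\ge0\}$, with $u\in V(t)\cup K(t)$, therefore have the finite intersection property. A common point $s_t$ gives (2.6), which extends from $V(t)$ to $U(t)$ by continuity.

*Step 4: decomposition.* Let $\Lambda$ be the image of Lebesgue measure under $t\mapsto(s_t,\bar u_t)$. Write $\mu=\nu\Lambda+\eta$ with $\eta$ singular with respect to $\Lambda$, and regard $\nu$ as a function of $t$. The absolutely continuous and singular parts of the limit of (3.6) vanish separately, which gives the last two relations in (2.5). The limit of (3.5) is (2.3), and (a) gives (2.2) and nontriviality. The limit of (3.7) gives the support condition and (2.7). ∎

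## 4. Second-order conditions in Pontryagin form

### 4.1. Statement

*Assumption 2.* The mappings $f,c,\phi,\Phi^E,\Phi^I$ are $C^2$.

**Definition 4.1.** Let $v\in L^\infty(0,T;\mathbb R^m)$ and $\rho\in L^\infty(0,T)$, and let $\zeta=(\vartheta,z)$ satisfy
$$\dot\zeta_t=DF[t,\bar u_t](v_t,\zeta_t)+\rho_tF[t,\bar u_t],\qquad\vartheta_0=\vartheta_T=0.$$
We call $(v,\rho,\zeta)$ a *bounded critical direction* if both of the following hold.

(i) $D\phi(z_0,z_T)\le0$, $D\Phi^E(z_0,z_T)=0$, and $D\Phi^I_i(z_0,z_T)\le0$ whenever $\Phi^I_i=0$.

(ii) The *envelope term*
$$e_{i,t}=\frac{\big(\max\{0,\,Dc_i[t,\bar u_t](v_t,\zeta_t)\}\big)^2}{2\,|c_i[t,\bar u_t]|}$$
is essentially bounded for every $i$. Here $0/0=0$ and $a/0=+\infty$ for $a>0$.

The choice $\rho=0$ gives the usual linearized trajectories. Condition (ii) implies that, for a.a. $t$,
$$c[t,\bar u_t]+\sigma Dc[t,\bar u_t](v_t,\zeta_t)\le\tfrac12\sigma^2e_t\qquad\text{for all }\sigma>0.\tag{4.1}$$

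Let $J(t,u)=\{i\in J:c_i[t,u]=0\}$. The controls that the direction makes strictly feasible form the set
$$V_\zeta(t)=\{u\in A(t):\text{ for some }w,\ Dc_i[t,u](w,\zeta_t)<0\text{ for all }i\in J(t,u)\}\supset V(t).$$
We say that $K$ is *compatible* with the direction if there is a bounded mapping $w:K\to\mathbb R^m$ such that $Dc_i[t,u](w(t,u),\zeta_t)\le0$ for all $(t,u)\in K$ and $i\in J(t,u)$. The empty set is always compatible.

Fix such a mapping $w$, and put
$$\kappa_t=D^2c[t,\bar u_t](v_t,\zeta_t)^2+e_t.$$
Let $\hat\Gamma$ be the closure in measure of $t\mapsto(\bar u_t,\kappa_t)$. Let $\hat K$ be the closure of the set of points $\big(t,u,D^2c[t,u](w(t,u),\zeta_t)^2\big)$ with $(t,u)\in K$. These compact sets project onto $\Gamma$ and $K$. On $\Gamma\cup K$, define the bounded upper semicontinuous functions
$$\bar\kappa_i(t,u)=\max\{\kappa_i:(t,u,\kappa)\in\hat\Gamma\cup\hat K\}.$$
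For a multiplier $\lambda$, set
$$\begin{aligned}\Omega[\lambda]={}&D^2\Phi[\beta,\Psi](z_0,z_T)^2+\int d\eta\,\bar\kappa(\tau_s,u)\\&+\int_0^T\Big((q_tD^2F+\nu_tD^2c)[t,\bar u_t](v_t,\zeta_t)^2+2\rho_t\,q_tDF[t,\bar u_t](v_t,\zeta_t)\Big)dt.\end{aligned}$$

**Theorem 4.2.** *Let Assumption 2 hold and let $(\bar u,\bar y)$ be a Pontryagin minimum. Let $(v,\rho,\zeta)$ be a bounded critical direction, and let $K$ be a compatible compact set. Then there is a complementary Pontryagin multiplier $\lambda$ relative to $K$ such that*
$$\Omega[\lambda]\ge0,$$
*and such that the inequality in (2.6) also holds on $\operatorname{cl}V_\zeta(t)$ for every $t$.*

*Remark 4.3.* Let $\rho=0$, and consider a reducible touch point of a state constraint $g$ of order at least two, at which $D_yg\,z=0$. The upper limit of $e$ at this point is $\big(\frac d{dt}(D_yg\,z)\big)^2/|\ddot g|$, which is the touch point term of [7, (4.20)]. Under its structural assumptions, [7, Theorem 4.9] also covers directions in $L^2$. We make no claim for those.

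### 4.2. Proof of Theorem 4.2

We follow section 3, with $V_\zeta$ in place of $V$ and with one more coordinate in the measures.

(a) *The direction.* For a needle in $K$, let $w_j=w(t_j,u_j)$. For any other needle, take $w_j$ from the definition of $V_\zeta(t_j)$. Put
$$d=\big(z_0,\ v\circ\theta,\ \rho\circ\theta,\ (w_j,0)_{j\le N}\big),\qquad\kappa_j=D^2c[t_j,u_j](w_j,\zeta_{t_j})^2.$$
The derivative of $x^\xi$ in the direction $d$ is $\zeta\circ\theta$.

Definition 4.1 and (4.1) give the hypotheses of Lemma A.1 on $\mathcal E$ and $\mathcal I$, with the envelope term $(0,0,e\circ\theta)$. The hypothesis on $G_{j,i}$ holds for $i\in J$ by the choice of $w_j$. For $i\notin J$, (4.1) and continuity give $D_xc_i\,\zeta_t\le0$ at every contact time, which suffices.

The lemma gives $\eta_{j,i}=0$ for $i\in J$ at needles outside $K$. Thus the proof of Lemma 3.5 applies to the multipliers obtained.

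(b) *The inequality.* The integration by parts in that proof also removes the second derivative of $x^\xi$, which vanishes at $r=0$. The dynamics on $I_j$ contributes nothing, since $\alpha_j=0$ along $d$. So (A.2) reads
$$\mathcal Q+\ell_c(\kappa\circ\theta)+\sum_j\eta_j\kappa_j\ge0,$$
where
$$\mathcal Q=D^2\Phi[\beta,\Psi](z_0,z_T)^2+\int_0^Tq_t\big(D^2F(v_t,\zeta_t)^2+2\rho_tDF(v_t,\zeta_t)\big)\,dt.$$

Define $\mu$ on triples $(r,u,\kappa)$ by (3.3), replacing $\tilde u$ by $(\tilde u,\kappa\circ\theta)$ and $u_j$ by $(u_j,\kappa_j)$. Replace $u_j'$ by any $(u_j',\kappa_j')$ with $(t_j,u_j',\kappa'_j)\in\hat\Gamma$. For $i\notin J$ we have $\kappa'_{j,i}\ge\kappa_{j,i}$, because $e\ge0$ and $D^2c_i\,\zeta_t^2$ is continuous in $t$. Hence
$$\mathcal Q+\int d\mu\,\kappa\ge0.\tag{4.2}$$
Property (c) of Lemma 3.5 now holds for test functions of $(r,u,\kappa)$, by the choice $\delta u=\varphi(\cdot,\tilde u,\kappa\circ\theta)$. Property (e) holds with $\hat\Gamma$ and $\hat K$.

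(c) *The limit.* The new coordinate stays in a fixed compact set. Steps 1–3 of section 3.3 therefore apply unchanged, and (4.2) passes to the limit.

In Step 4, decompose $\mu=\nu\Lambda+\hat\eta$, where $\Lambda$ is now the image of Lebesgue measure under $t\mapsto(s_t,\bar u_t,\kappa_t)$. Let $\eta$ be the marginal of $\hat\eta$ in $(s,u)$. As before, this yields a complementary Pontryagin multiplier, with the minimum condition on $\operatorname{cl}V_\zeta(t)\cup K(t)$.

Since $e_{i,t}=0$ where $c_i[t,\bar u_t]=0$, we have $\nu_te_t=0$. Therefore
$$\int d\mu\,\kappa\le\int_0^T\nu_tD^2c[t,\bar u_t](v_t,\zeta_t)^2\,dt+\int d\eta\,\bar\kappa(\tau_s,u),$$
and (4.2) gives $\Omega[\lambda]\ge0$. ∎

## 5. The limits of first-order conditions

### 5.1. Statement

**Definition 5.1.** Consider two problems with $C^1$ data, the same dimensions and horizon, and a common feasible trajectory $(\bar u,\bar y)$. They are *tangent* if

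- their mappings $f$ and $c$ agree, together with their first derivatives, at $(t,u,\bar y_t)$ for all $t\in[0,T]$ and all $u\in\mathbb R^m$;
- their endpoint functions agree, together with their first derivatives, at $(\bar y_0,\bar y_T)$.

A trajectory is *first-order optimal* if it is a Pontryagin minimum of some tangent problem.

First-order optimality is a necessary condition that depends only on these values and first derivatives. By its definition, it implies every other necessary condition of this kind.

We shall use the following construction, here and in Appendix B. Let $T=1$ and $m=1$. Put $\psi(s)=s^2(\frac19-s^2)$, and fix a $C^\infty$ function $\chi\ge0$ supported in $[-\frac14,\frac14]$ with $\chi(0)=1$. The state is $y=(a,b)$ with $a\in\mathbb R^N$, and
$$\dot a_j=\chi(u-j),\qquad\dot b=0.$$
We write $\Delta\in\mathbb R^N_+$ for the increment of $a$ over $[0,1]$. Given a function $G$ with $G(0)=0$, the phrase *mode $j$ requires $G(b)\le0$* stands for the mixed constraint
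$$\psi(u-j)+\chi(u-j)\,G(b)\le0.\tag{5.1}$$
At $u=j$ this constraint reads $G(b)\le0$, and at every other integer it holds strictly. For a feasible trajectory, $\Delta_j>0$ implies $G(b)\le0$. The reference trajectory is $(\bar u,\bar y)=(0,0)$. Along it, (5.1) is inactive and makes $j$ an exceptional value.

Given a graph $\mathsf G$ on $\{1,\dots,N\}$ and vectors $\mathsf e_1,\dots,\mathsf e_N\in\mathbb Q^{n_E}$, we define a problem $P(\mathsf G,\mathsf e)$ as follows. The vector $b$ has one component $b_*$, and one component $b_{ij}=-b_{ji}$ for each pair of distinct nonadjacent vertices. For each such ordered pair $(i,j)$, mode $i$ requires $b_*+b_{ij}\le0$. The cost is $-b_*$, and the endpoint constraints are
$$b_*-\sum_j\Delta_j\le0,\qquad\sum_j\Delta_j\mathsf e_j=0.$$
In the endpoint functions, $b$ is evaluated at the final time.

**Theorem 5.2.** *Let $\mathsf S$ be the boundary of a simplex of $\mathbb R^{n_E}$ that has integer vertices and contains $0$ in its interior. From finite simplicial complexes $\mathsf B\subset\mathsf C$ and a simplicial map $\mathsf g_0:\mathsf B\to\mathsf S$, one can compute $(\mathsf G,\mathsf e)$ such that the following are equivalent.*

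(i) *The map $\mathsf g_0$ extends to a continuous map $\mathsf C\to\mathsf S$.*

(ii) *The zero trajectory is a global minimum of a problem with $C^\infty$ data tangent to $P(\mathsf G,\mathsf e)$.*

(iii) *The zero trajectory is first-order optimal for $P(\mathsf G,\mathsf e)$.*

Čadek, Krčál, Matoušek, Vokřínek, and Wagner [8, Theorem 1.1] proved the following. No algorithm decides, given finite complexes $\mathsf B\subset\mathsf C$ and a simplicial map from $\mathsf B$ to the sphere $S^2$, whether this map extends continuously to $\mathsf C$. The triangulation of $S^2$ is immaterial, since each one admits a simplicial homotopy equivalence onto the boundary of a tetrahedron. We therefore obtain the next result.

**Corollary 5.3.** *For $n_E=3$, no algorithm decides from $(\mathsf G,\mathsf e)$ whether the zero trajectory of $P(\mathsf G,\mathsf e)$ is first-order optimal. Hence every first-order necessary condition that is decidable on this family is satisfied by some trajectory that is a Pontryagin minimum of no tangent problem.*

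*Remark 5.4.* The exceptional values are essential here. If $\mathsf G$ is complete, there are none. Pontryagin's principle then says that $\Psi^E\mathsf e_j\ge0$ for all $j$, for some $\Psi^E\ne0$. This is also sufficient for first-order optimality, as one sees by adding $|\Delta|^2(\Psi^E)^\top$ to the equality constraint.

### 5.2. Proof of Theorem 5.2

*Construction.* Triangulate
$$\mathsf Y=(\mathsf C\times\{0\})\cup(\mathsf B\times[0,1])$$
without adding vertices. Let $\mathsf g:\mathsf Y\to\mathbb R^{n_E}$ be affine on each simplex, zero on $\mathsf C\times\{0\}$, and equal to $\mathsf g_0$ on $\mathsf B\times\{1\}$. Pass to the barycentric subdivision. Let $\mathsf G$ be its graph, and let $\mathsf e_j$ be the value of $\mathsf g$ at vertex $j$.

The simplices of a barycentric subdivision are exactly the cliques of its graph. In barycentric coordinates, we thus have
$$\mathsf Y=\Big\{\alpha\in\mathbb R^N_+:\sum_j\alpha_j=1,\ \operatorname{supp}\alpha\text{ is a clique}\Big\},\qquad\mathsf g(\alpha)=\sum_j\alpha_j\mathsf e_j.$$
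We use the last formula to extend $\mathsf g$ linearly to $\mathbb R^N$.

(i) ⇒ (ii). Compose the extension of $\mathsf g_0$ with the projection $\mathsf Y\to\mathsf C$, and call the result $\tilde{\mathsf g}$. For each facet of $\mathsf S$, consider the linear form equal to $1$ on that facet. At each point of $\mathsf Y$, one of these finitely many forms $L$ satisfies
$$L\tilde{\mathsf g}=1,\qquad L\mathsf g\ge0.$$
This is clear on $\mathsf C\times\{0\}$. On the prism over a simplex of $\mathsf B$, take a facet containing the image of that simplex.

By the Stone–Weierstrass theorem, there is a polynomial mapping $\Theta$ so close to $\tilde{\mathsf g}$ on $\mathsf Y$ that the same forms satisfy $L\Theta>0$. Multiplying its monomials by powers of $\sum_j\alpha_j$, we may take $\Theta$ homogeneous of degree at least $2$. Then
$$\mathsf g(r\alpha)+\Theta(r\alpha)\ne0\qquad\text{for all }r>0,\ \alpha\in\mathsf Y.\tag{5.2}$$

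Replace the equality constraint by $\mathsf g(\Delta)+\Theta(\Delta)=0$. This gives a tangent problem. Suppose that one of its feasible trajectories has $b_*>0$. Then $\Delta\ne0$ by the endpoint inequality. If $\Delta_i>0$ and $\Delta_j>0$ for nonadjacent $i\neq j$, then $b_*\pm b_{ij}\le0$, which is impossible. So the support of $\Delta$ is a clique, and this contradicts (5.2). The zero trajectory is therefore a global minimum.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Suppose that the zero trajectory is a Pontryagin minimum of a tangent problem, whose data we mark with a tilde. Fix $0<\delta<1/(2N)$. For $\alpha\in\mathsf Y$, put $\alpha_j^\delta=\max\{0,\alpha_j-\delta\}$.

For small $r>0$, let the control take the values $j=1,\dots,N$ on consecutive intervals of lengths $r\alpha^\delta_j$, and the value $0$ afterward. Start from the state
$$a=0,\qquad b_*=r/2,\qquad b_{ij}=r(\alpha_j-\alpha_i)/\delta.$$
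By tangency, $\tilde f=f+o(|y|)$, uniformly in $t$ and in these control values. By Gronwall's lemma, the state is $O(r)$ and differs from the state of the original system by $o(r)$, uniformly in $t$ and $\alpha$. It depends continuously on $\alpha$.

Mode $i$ is used only if $\alpha_i>\delta$, and in that case $\alpha_j=0$ for every $j\neq i$ not adjacent to $i$. The corresponding constraint then has a value at most $r/2-r+o(r)<0$. The other mixed constraints hold strictly. The endpoint inequality has a value at most $r/2-r(1-N\delta)+o(r)<0$, and the cost is $-r/2+o(r)<0$. Moreover, $\|u\|_\infty\le N$ and $\|u\|_1=O(r)$.

By Pontryagin minimality, the equality constraint must fail for every $\alpha\in\mathsf Y$ when $r$ is small. Thus
$$\mathsf h(\alpha)=r^{-1}\tilde\Phi^E(y_0,y_1)=\mathsf g(\alpha^\delta)+o(1)$$
is a continuous mapping from $\mathsf Y$ to $\mathbb R^{n_E}\setminus\{0\}$.

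Choose $\delta$, and then $r$, so small that $|\mathsf h-\mathsf g|<\operatorname{dist}(0,\mathsf S)$ on $\mathsf Y$. On $\mathsf B\times\{1\}$, the mapping $\mathsf h$ is then homotopic to $\mathsf g_0$ in $\mathbb R^{n_E}\setminus\{0\}$, by linear interpolation. The cylinder shows that the same is true of its restriction to $\mathsf B\times\{0\}$. That restriction extends to $\mathsf C\times\{0\}$. By the homotopy extension property, $\mathsf g_0$ extends to a mapping $\mathsf C\to\mathbb R^{n_E}\setminus\{0\}$. Radial projection onto $\mathsf S$ gives (i). ∎

## Appendix A. An abstract multiplier rule

### A.1. Statement

Let $X$ be a Banach space, and let $Y$ be a finite product of copies of $\mathbb R$ and of $L^\infty$ spaces, with the natural order. Let $\alpha_1,\dots,\alpha_N\in X^*$. Let $\mathcal E$, $\mathcal I$, and $G_j$ be $C^1$ mappings defined near $0\in X$. They take values in a Euclidean space, in $Y$, and in $\mathbb R^{n_c}$, respectively, and satisfy $\mathcal E(0)=0$, $\mathcal I(0)\le0$, and $G_j(0)\le0$. All derivatives below are taken at $0$.

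Let $d\in X$ and $e\in Y$, $e\ge0$, satisfy $D\mathcal E\,d=0$, $\alpha_j(d)=0$ for all $j$, and
$$\mathcal I(0)+\sigma D\mathcal I\,d\le\tfrac12\sigma^2e,\qquad G_j(0)+\sigma DG_j\,d\le0\tag{A.1}$$
for all small $\sigma>0$. If $d\ne0$, we assume that the mappings are $C^2$. If $d=0$, the second derivatives below are read as zero.

**Lemma A.1.** *Suppose that (3.2) has no solution near $0$. Then there is $(\ell,\Psi,\eta,\gamma)\ne0$, with $\ell\in Y^*$ and $\ell,\eta_j,\gamma_j\ge0$, such that*

- *$\ell\,\mathcal I(0)=0$, and $\eta_{j,i}=0$ unless $G_{j,i}(0)=DG_{j,i}\,d=0$;*
- *$\gamma_j\eta_j=0$ for every $j$;*
- *the Lagrangian $\mathcal L=\ell\,\mathcal I+\Psi\mathcal E+\sum_j\eta_jG_j$ satisfies*
$$D\mathcal L=\sum_j\gamma_j\alpha_j,\qquad D^2\mathcal L\,d^2+\ell e\ge0.\tag{A.2}$$

### A.2. Proof

If $D\mathcal E$ is not onto, take $\Psi\ne0$ annihilating its range, with a sign such that $\Psi D^2\mathcal E\,d^2\ge0$. Set the other multipliers to zero.

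Assume from now on that $D\mathcal E$ has a linear right inverse $B$. For each $S\subset\{1,\dots,N\}$, consider the following system in $(\xi,a)\in X\times\mathbb R_+$:
$$\begin{aligned}D\mathcal E\,\xi+D^2\mathcal E\,d^2&=0,\\a\,\mathcal I(0)+D\mathcal I\,\xi+D^2\mathcal I\,d^2+e&\ll0,\\a\,G_j(0)+DG_j\,\xi+D^2G_j\,d^2&\ll0&&\text{for }j\in S,\\-\alpha_j(\xi)&<0&&\text{for }j\notin S.\end{aligned}\tag{A.3}$$
No sign is imposed on $\alpha_j(\xi)$ for $j\in S$.

(a) *Suppose that one of these systems has no solution.* Consider the values taken by the left-hand sides of its inequalities, subject to its equality. They form a convex set that misses the open negative cone. Separation gives nonnegative multipliers $\ell$, $(\eta_j)_{j\in S}$, and $(\gamma_j)_{j\notin S}$, not all zero, whose combination of these left-hand sides is nonnegative on that set. Set the remaining $\eta_j$ and $\gamma_j$ to zero, so that $\gamma_j\eta_j=0$.

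The part of this combination that is linear in $\xi$ vanishes on $\ker D\mathcal E$. It therefore equals $-\Psi D\mathcal E$ for some $\Psi$, which is the first relation in (A.2). What remains is
$$a\Big(\ell\,\mathcal I(0)+\sum_j\eta_jG_j(0)\Big)+D^2\mathcal L\,d^2+\ell e\ge0\qquad\text{for all }a\ge0.$$
Taking $a=0$ gives the second relation in (A.2). Letting $a\to\infty$ gives $\ell\,\mathcal I(0)=0$ and $\eta_{j,i}G_{j,i}(0)=0$.

By (A.1), the numbers $\ell D\mathcal I\,d$ and $\eta_{j,i}DG_{j,i}\,d$ are then nonpositive. Their sum is $D\mathcal L\,d=0$, so they all vanish. The lemma holds in this case.

(b) *Suppose that every system has a solution $\xi_S$.* We shall contradict the hypothesis. Increasing $a$ preserves (A.3), so we may use the same $a$ for all $S$. For $s\in[0,1]^N$ and $|b|\le\varepsilon$, put
$$\xi(s,b)=Bb+\sum_S\ \prod_{j\in S}s_j\prod_{j\notin S}(1-s_j)\ \xi_S.$$
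The sum is a convex combination. It involves only sets containing $j$ when $s_j=1$, and only sets not containing $j$ when $s_j=0$. For $\varepsilon$ small, there is thus $\delta>0$ such that, at $\xi(s,b)$,

- the left-hand side of the second line of (A.3) is at most $-\delta\mathbf 1$;
- the left-hand side of the third line is at most $-\delta\mathbf 1$ whenever $s_j=1$;
- $\alpha_j\ge\delta$ whenever $s_j=0$.

Let $\xi_\sigma(s,b)=\sigma d+\frac12\sigma^2\xi(s,b)$. Then $\mathcal E(\xi_\sigma)=\frac12\sigma^2b+o(\sigma^2)$, uniformly in $(s,b)$. Let $\Pi$ be the projection onto $[0,1]^N$ and let $\alpha=(\alpha_1,\dots,\alpha_N)$. For small $\sigma$, the continuous mapping
$$(s,b)\mapsto\Big(\Pi\big(s+\alpha(\xi(s,b))\big),\ \ b-2\sigma^{-2}\mathcal E(\xi_\sigma(s,b))\Big)$$
sends $[0,1]^N\times\{|b|\le\varepsilon\}$ into itself. By Brouwer's theorem it has a fixed point, at which $\mathcal E(\xi_\sigma)=0$.

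At this point, $\alpha_j(\xi(s,b))<0$ would force $s_j=0$, where $\alpha_j\ge\delta$. Hence $\alpha_j(\xi_\sigma)\ge0$ for all $j$. Likewise, $\alpha_j(\xi_\sigma)>0$ forces $s_j=1$.

Put $\sigma'=\sigma/(1-\frac12a\sigma^2)$. Taylor's formula and (A.1) give
$$\mathcal I(\xi_\sigma)\le(1-\tfrac12a\sigma^2)\big(\mathcal I(0)+\sigma'D\mathcal I\,d\big)-\tfrac12\sigma^2(e+\delta\mathbf 1)+o(\sigma^2)\le-\tfrac12\sigma^2\delta\mathbf 1+o(\sigma^2).$$
The same computation gives $G_j(\xi_\sigma)\le0$ when $s_j=1$ and $\sigma$ is small. So $\xi_\sigma$ solves (3.2) and tends to $0$, a contradiction. ∎

## Appendix B. Examples

**Example B.1** (the example of [7, Appendix C]). Minimize $y_T$ subject to $\dot y=u$, $y_0=0$, and $-\psi_0(u)-y\le0$. Here $\psi_0$ is smooth, $\psi_0(u)=u$ for $u\ge0$, $\psi_0(-1)=0$, and $\psi_0<0$ at all other negative points. The zero trajectory is optimal, with $U(t)=\mathbb R_+$ and $A(t)=\mathbb R_+\cup\{-1\}$. The classical multiplier violates the minimum condition at $-1$.

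Take $K=[0,T]\times\{-1\}$. Every Pontryagin multiplier has $h=0$, and (2.6) forces $p_t=0$, so that $\nu=0$. The function $P$ increases from $-\Psi$ to $0$ over the time $0$, and from $0$ to $\beta$ over the time $T$. In both cases it is driven by $\eta$ at $u=-1$.

Condition (2.7) reads $P_s\ge0$ on the support of $\eta$, and so it forces $\Psi=0$. Complementarity thus discards the uninformative multiplier with $\beta=0$ and $\Psi=1$. Up to scaling and parametrization, it leaves only $\beta=1$ with a unit mass at $(T,-1)$.

**Example B.2** (complementarity is a further restriction). Use the construction of section 5.1 with two modes, where mode $j$ requires $b_j\le0$. Minimize
$$\Delta_1+\Delta_2-b_1-b_2\qquad\text{subject to}\qquad\Delta_1-\Delta_2+b_1^2+b_2^2=0.$$
For a Lagrange multiplier of the zero trajectory, $\nu=0$, and $\eta$ is carried by the two lines $u=1$ and $u=2$, with mass $\beta$ on each. Moreover, $QF$ vanishes on $U(t)$, and
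$$QF[t,1]=\beta+\Psi,\qquad QF[t,2]=\beta-\Psi.$$

There is a Pontryagin multiplier relative to every compact $K$. If $K$ meets both lines, take $\beta=1$ and $\Psi=0$. Otherwise take $\beta=0$ and $\Psi=\pm1$, with the appropriate sign.

There is no complementary one relative to $K=[0,1]\times\{1,2\}$. Indeed, (2.6) and nontriviality give $\beta>0$. Then (2.7) gives $\beta+\Psi\le0$ and $\beta-\Psi\le0$, which is impossible. By Theorem 3.1, the zero trajectory is not a Pontryagin minimum. This is confirmed by the trajectories with $b=(\varepsilon,0)$ and $\Delta=(0,\varepsilon^2)$.

**Example B.3** (a second-order effect of an unused control). Take one mode, which requires $b_1-b_2^2\le0$. Minimize $-\Delta_1$ subject to $\Delta_1-b_1\le0$. The zero trajectory satisfies the first- and second-order conditions of [7], with $\beta=1$ and $\Psi=0$.

Let $K=[0,1]\times\{1\}$. The complementary Pontryagin multipliers have $\beta=\Psi>0$, and $\eta$ has mass $\Psi$. Consider the critical direction in which only $b_2$ varies, at unit rate. The set $K$ is compatible with it, with $w=0$, and $\Omega[\lambda]=-2\Psi<0$. By Theorem 4.2, the zero trajectory is not a Pontryagin minimum.
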